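# Universal dynamics of BP algorithm for product unit neural networks with unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Zhang, Wu, Chen and Xiong for back-propagation (BP) in product unit neural networks (PUNNs) assumes that the weights stay bounded. This paper asks what BP can do when they do not. The output activation is analytic with positive derivative, and one hidden unit is enough. For every trigonometric polynomial vector field, a training set with input values in $\{-1,1,2\}$ is constructed with the following property. For all small learning rates and an open set of initial weights, the error decreases monotonically, while a group of exponents at step $k$ is asymptotic to an exact orbit of the field at time $c\ln\ln k$. Every orbit occurs, and its starting point depends on the initial weights through a $C^1$ submersion. For other constructed training sets, boundedness of the weights is undecidable, or the weights diverge without a limiting direction. These last two results persist under small changes of the targets.

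*MSC:* 68T07; 37C50; 34C29

*Keywords:* Neural network; Product unit; Back-propagation algorithm; Unbounded weights; Universality; Chaos

## 1. Introduction

Product unit neural networks (PUNNs), introduced by Durbin and Rumelhart [7], multiply powers of their inputs and learn the exponents. The difficulty of training them by back-propagation (BP) is usually attributed to local minima [11]. Zhang, Wu, Chen and Xiong [18] proved that, for a small learning rate, the error decreases and its gradient tends to zero, provided that the weights stay bounded. Our question is what kinds of motion this hypothesis excludes.

For many other models, unbounded training is orderly. The weights converge in direction for logistic regression on separable data [15], and for the gradient flow of suitable homogeneous networks [9]. Do, Jentzen and Kuckuck [6] recently proved directional convergence for the gradient flow of every $C^1$ potential definable in an o-minimal structure. They also showed that analyticity cannot replace definability. A product unit with negative inputs contains the cosine of an unrestricted argument, so their theorem does not cover it.

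We show that, on suitable training sets and from an open set of initial weights, BP for a single product unit can follow any trigonometric polynomial flow. It follows a true orbit for all time, with a deviation that tends to zero. The learning rate is any sufficiently small constant, all the weights are trained, and the two conclusions of [18] just mentioned remain valid. For example, three exponents can trace out a copy of the Lorenz attractor while the output on every training example converges. We also prove that no algorithm can check the boundedness hypothesis, and that directional convergence can fail.

Related phenomena are known in other settings. Gradient descent can be chaotic when the learning rate is too large to resolve the objective [10]. Tao [16] embedded a large class of flows in second-order potential dynamics, and Andrade, Frongillo and Piliouras [2] approximated arbitrary dynamics by learning in games. Neither of these two systems is a descent method. Cardona, Miranda and Peralta-Salas [5] constructed a Turing complete planar gradient field. Its potential is built for the purpose, with a separate channel for each machine input, and it tolerates perturbations that decay at infinity. Here the potential is the square error of a standard network on finitely many examples, and the algorithm is the discrete iteration itself.

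Several tools in the proofs are borrowed. These are averaging [14], the generation of a prescribed field by oscillations of distinct frequencies [12], and the shadowing of trajectories with exponentially decaying defects [3]. We also use the simulation of a machine by two alternating copies of its state [4], with rounding to correct errors [8].

Sections 2 and 3 fix the network and the algorithm. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses their scope. The theorems are proved in Appendix A.

## 2. Product unit neural networks with exponential weights

We use the network of [18]. It has $N$ input nodes, $M$ hidden product units and one output node. An input $\mathbf x$ has nonzero components, and $x_1=-1$ is the bias input. Put $\sigma_n=1$ if $x_n<0$, and $\sigma_n=0$ otherwise. A unit with exponents $\mathbf w\in\mathbb R^N$ returns the real part of $\prod_n x_n^{w_n}$, that is,

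$$f(\mathbf w,\mathbf x)=\Big(\prod_{n=1}^N|x_n|^{w_n}\Big)\cos\Big(\pi\sum_{n=1}^N\sigma_nw_n\Big).\tag{1}$$

The total weight vector $\mathbf W$ consists of the exponent vectors $\mathbf w_m=(w_{m,n})_n$, the output weights $v_m$ and the threshold $b$. The network output is $g(\phi(\mathbf W,\mathbf x))$, where

$$\phi(\mathbf W,\mathbf x)=\sum_{m=1}^Mv_mf(\mathbf w_m,\mathbf x)-b.\tag{2}$$

Only three input values will be needed. For disjoint sets $I,I'\subset\{2,\dots,N\}$, let $\mathbf x[I,I']$ equal $2$ on $I$, $-1$ on $I'\cup\{1\}$, and $1$ elsewhere. Writing $\mathbf w(I)=\sum_{n\in I}w_n$, we have

$$f(\mathbf w,\mathbf x[I,I'])=2^{\mathbf w(I)}\cos\pi\big(w_1+\mathbf w(I')\big).\tag{3}$$

## 3. BP algorithm for PUNN training

A finite training set $\{\mathbf x^j,O^j\}_{j=1}^J$ defines the error

$$E(\mathbf W)=\sum_{j=1}^Jg_j\big(\phi(\mathbf W,\mathbf x^j)\big),\qquad g_j(\cdot)=\tfrac12\big(g(\cdot)-O^j\big)^2.\tag{4}$$

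BP with learning rate $\eta>0$ is the iteration

$$\mathbf W^{k+1}=\mathbf W^k-\eta\nabla E(\mathbf W^k),\qquad k=0,1,2,\dots\tag{5}$$

Let $\|\cdot\|$ denote the Euclidean norm. All the sequences constructed below satisfy

$$E(\mathbf W^{k+1})\le E(\mathbf W^k)-\frac\eta2\|\nabla E(\mathbf W^k)\|^2\quad\text{for all }k,\qquad \nabla E(\mathbf W^k)\to0.\tag{6}$$

For analytic $E$, a sequence satisfying (5) and (6) either converges or tends to infinity in norm [1, Theorem 3.2]. This alternative replaces the assumption in [18] that there are finitely many stationary points. A replacement is needed: $E$ has period 2 in each $w_{m,1}$, so its stationary set is empty or infinite.

## 4. Universality results

Two assumptions are used:

**(B1)** $g$ is real analytic on $\mathbb R$, and $g'>0$;

**(B2)** each component of the vector field $X:\mathbb R^d\to\mathbb R^d$ is a polynomial in the functions $\cos\pi z_i$ and $\sin\pi z_i$, $1\le i\le d$.

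The logistic function, $\tanh$ and the identity satisfy (B1). We write $\Phi_s$ for the flow of $X$, and $z^k=(w^k_{1,2},\dots,w^k_{1,d+1})$ for $d$ exponents of the first hidden unit.

**Theorem 1.** *Suppose that* (B1) *and* (B2) *hold, and let $M\ge1$. There exist $N$, a training set with inputs in $\{-1,1,2\}^N$, a nonempty open set $U$ of weights, and constants $c,\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ there is a surjective $C^1$ submersion $\xi:U\to\mathbb R^d$ such that, for every $\mathbf W^0\in U$:*

(i) *property* (6) *holds, and the output on each training input converges;*

(ii) *$\|\mathbf W^k\|/\ln k$ has a finite positive limit;*

(iii) $\displaystyle\lim_{k\to\infty}\big\|z^k-\Phi_{c\ln\ln k}\big(\xi(\mathbf W^0)\big)\big\|=0$;

(iv) *for $1\le i\le d$, the output on the Boolean input $\mathbf x[\emptyset,\{i+1\}]$ is $g(\cos\pi z_i^k)+o(1)$.*

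**Theorem 2.** *Suppose that* (B1) *holds, and let $M\ge1$.*

(i) *Let $S\subset\mathbb N$ be recursively enumerable. There exist $N$, finitely many inputs in $\{-1,1,2\}^N$, a nonempty open set $\mathcal O$ of target vectors, rational vectors $\mathbf W_*,\mathbf V$, and $r,\eta_0>0$ with the following property. If the targets lie in $\mathcal O$, $0<\eta\le\eta_0$, $n\in\mathbb N$ and $\|\mathbf W^0-\mathbf W_*-n\mathbf V\|<r$, then* (6) *holds and*

$$\mathbf W^k\text{ converges if }n\in S,\qquad\|\mathbf W^k\|\to\infty\text{ if }n\notin S.$$

(ii) *There exist inputs of the same kind, nonempty open sets of targets and of initial weights, and $\eta_0>0$, such that for all these data and $0<\eta\le\eta_0$, property* (6) *holds, $\|\mathbf W^k\|\to\infty$, and $\mathbf W^k/\|\mathbf W^k\|$ has no limit.*

By statement (i) of Theorem 1, the training outputs show no sign of the motion described in (iii). By (iv), the motion is visible on test inputs. Since $\xi$ is a surjective submersion, the preimage of a null set is null, and the preimage of a set of positive measure has positive measure. Thus almost every initial weight in $U$ follows a typical orbit of $X$.

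In Theorem 2(i), take $g$ logistic, $S$ nonrecursive, and the targets and $\eta$ rational. This gives one network, one rational training set and one learning rate for which no algorithm decides, from a rational $\mathbf W^0$, whether the weights stay bounded.

Both theorems rest on one mechanism. A first group of examples holds the weights near an affine subspace. A second group contributes an error $2^{-t}F$, where $t$ is a coordinate on that subspace. BP reduces this error by increasing $t$. Because of the negative inputs, $t$ is also an angle in $F$, so the other coordinates feel a periodic force which we can design.

## 5. Examples

The time scale $\ln\ln k$ is too slow for direct simulation, so the examples are derived from Theorem 1.

First, let $d=1$ and $X=1$. For every $\mathbf W^0\in U$, the prediction on one Boolean input equals $g(\cos\pi(\xi+c\ln\ln k))+o(1)$. Its accumulation points fill the interval $[g(-1),g(1)]$.

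Next, let $Z$ be any polynomial vector field on $\mathbb R^d$ of degree at most $n$. Put $\Lambda(z)=(\tan(\pi z_i/2))_i$ on $(-1,1)^d$, and

$$X_i(z)=Z_i(\Lambda(z))\cos^2\frac{\pi z_i}{2}\prod_{j=1}^d\cos^{2n}\frac{\pi z_j}{2}.$$

By the half-angle formulas, $X$ extends to a field satisfying (B2). The map $\Lambda$ carries $X$ to $Z$ times a positive function. Suppose that $\xi(\mathbf W^0)\in(-1,1)^d$ and that the forward $Z$-orbit of $\Lambda(\xi(\mathbf W^0))$ is bounded. The times $c\ln\ln k$ tend to infinity, and their increments tend to zero. Hence the accumulation points of $\Lambda(z^k)$ are exactly the $\omega$-limit set of that orbit.

In particular, let $Z$ be the Lorenz field with the classical parameters. Tucker [17] proved that it has a strange attractor which is the support of an SRB measure. The points whose $\omega$-limit set is the whole attractor therefore have positive Lebesgue measure. It follows that, for every small $\eta$ and a set of initial weights of positive measure, *the accumulation set of $\Lambda(z^k)$ is exactly the Lorenz attractor*.

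## 6. Conclusion

Under (B1) and (6), bounded BP sequences for PUNNs converge. Unbounded ones can reproduce any trigonometric polynomial flow, and it is undecidable which of the two cases occurs. One hidden unit and three input values suffice.

The training sets are specially constructed, $N$ is large, and the limiting error need not be zero. Nothing is asserted about random training data or standard initializations. We do not know whether the exact statement of Theorem 1(iii) can hold for every $X$ with $\ln k$ in place of $\ln\ln k$.

## Appendix A

Three lemmas precede the proofs of the theorems.

Put $\lambda=\ln2$, and let $e_i$ be the coordinate vectors. A smooth function is called *regular* on a set if it and each of its derivatives are bounded there. For $u\in\mathbb R^D$, write $t=u_D$. Given $I_+\subset\{1,\dots,D-1\}$, let

$$\Omega=\{u:u_i\ge-1\text{ for }i\in I_+\}.$$

Let $\mathcal E$ be the algebra of finite sums

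$$F(u)=\sum_l c_l\,2^{p_l\cdot u}\cos\pi(q_l\cdot u-\varphi_l),\tag{A.1}$$

where $c_l\in\mathbb R$, $\varphi_l\in\{0,\frac12\}$, $p_l,q_l\in\mathbb Q^D$, and the components of $p_l$ are nonpositive and vanish outside $I_+$. Each term is regular on $\Omega$. For any smooth $F$, put

$$Y_F=\lambda Fe_D-\nabla F=-2^t\nabla(2^{-t}F).$$

A superscript $+$ denotes the value after one BP step.

**Lemma 3.** *Suppose that* (B1) *holds, $M\ge1$ and $F\in\mathcal E$. There exist a training set with inputs in $\{-1,1,2\}^N$, a rational vector $\overline{\mathbf W}$, a rational matrix $L$ with $L^{\mathrm T}L=\kappa\,\mathrm{Id}$, $\kappa\ge1$, and constants $\gamma,c_0,r_0,\eta_0\in(0,1]$ with the following properties. Write*

$$\mathbf W=\overline{\mathbf W}+Lu+y,\qquad y\perp\operatorname{ran}L,\qquad h=\gamma\kappa^{-1}\eta\,2^{-t}.$$

*Let $\mathcal D=\{\|y\|\le r_0,\ u\in\Omega,\ t\ge0\}$ and $0<\eta\le\eta_0$.*

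(a) *On $\mathcal D$,*

$$y^+=y-\eta\nabla A(y)+h\widehat S(y,u,2^{-t}),\qquad u^+=u+h\widehat Y(y,u,2^{-t}).\tag{A.2}$$

*Here $A,\widehat S,\widehat Y$ do not depend on $\eta$ and are regular for $\|y\|\le r_0$, $u\in\Omega$ and last argument in $[0,1]$. Moreover,*

$$\widehat Y(0,u,0)=Y_F(u),\qquad\nabla A(0)=0,\qquad\|\mathrm{Id}-\eta\nabla^2A(y)\|\le1-c_0\eta.\tag{A.3}$$

(b) *Changing the target vector by at most $\vartheta\le1$ in norm changes $y^+$ by $O(\eta\vartheta)$ and $u^+$ by $O(h\vartheta)$, uniformly on $\mathcal D$. For all these targets, every BP sequence that stays in $\mathcal D$ satisfies* (6).

**Proof.** *The nodes.* Choose positive integers $\nu,K$ such that the grid $\mathcal K=\nu^{-1}\{-K,\dots,K\}^D$ contains all the vectors $e_i$, $q_l$ and $p_l-e_D$. Besides the bias node, take:

- two *working nodes* with label $q$, for each $q\in\mathcal K$;
- two *phase nodes* $n'$ and $n''$;
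- $2M$ *marker nodes*.

Number the nodes so that node $i+1$ is a working node with label $e_i$, for $1\le i\le D$.

In $\overline{\mathbf W}$, set $v_m=1$, $b=M-1$, $w_{1,n'}=-\frac12$ and $w_{1,n''}=1$. Give every marker the exponent $m-\frac12$ in unit $m$, and set all other exponents to zero. Let $Lu$ have the entry $q\cdot u$ at the exponent of unit 1 on each working node with label $q$, and zero entries elsewhere. By the symmetry of the grid, $L^{\mathrm T}L=2\sum_{q\in\mathcal K}qq^{\mathrm T}=\kappa\,\mathrm{Id}$ with $\kappa\ge1$.

*The examples.* There are three types of input $\mathbf x[I,I']$.

1. All inputs for which the labels of the working nodes in $I$ sum to zero and $I'$ contains no working node.
2. All inputs for which $I$ consists of some markers and one working node with label $-e_D$, while $I'$ consists of one further marker and one working node with a label $e_i$.
3. Two inputs for each term of (A.1). For both, $I$ consists of the first working node with label $p_l-e_D$. For the first input, $I'$ consists of the second working node with label $q_l$, together with $n'$ if $\varphi_l=\frac12$. For the second input, $n''$ is added to this set $I'$.

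For type 1, let $\phi_j^0=\phi(\mathbf W,\mathbf x^j)$. For types 2 and 3, let $\phi_j^0$ be (2) with the term $m=1$ omitted. By (3), each $\phi_j^0$ depends only on $y$, and

$$\phi(\mathbf W,\mathbf x^j)=\phi_j^0(y)+2^{-t}\chi_j(y,u).\tag{A.4}$$

Here $\chi_j$ is regular for $\|y\|\le1$ and $u\in\Omega$, and it vanishes for type 1.

For types 1 and 2, take the target $O^j=g(\phi_j^0(0))$. For the $l$th pair of type 3, we have $\phi_j^0(0)=0$ and

$$\chi_j(0,u)=\pm2^{p_l\cdot u}\cos\pi(q_l\cdot u-\varphi_l).$$

Give this pair the targets $g(0)\mp\gamma c_l/(2g'(0))$, so that $g_j'(0)=\pm\gamma c_l/2$. Then

$$E=A(y)+2^{-t}G(y,u,2^{-t}),\tag{A.5}$$

where

$$A=\sum_jg_j(\phi_j^0),\qquad G(y,u,\mu)=\sum_j\chi_j\int_0^1g_j'(\phi_j^0+\theta\mu\chi_j)\,d\theta.$$

The function $G$ is regular, and $G(0,u,0)=\gamma F(u)$. The two inputs of a pair have the same $\nabla\phi_j^0(0)$, because the cosines of the units $m\ge2$ are evaluated at zero. Their contributions to $\nabla A(0)$ cancel, and so $\nabla A(0)=0$.

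*Nondegeneracy.* For $\gamma=0$,

$$\nabla^2A(0)=\sum_jg'(\phi_j^0(0))^2\,\nabla\phi_j^0(0)\nabla\phi_j^0(0)^{\mathrm T}.$$

To prove that this matrix is positive definite, let a direction $\dot{\mathbf W}$ annihilate the differentials of all $\phi_j^0$ at $\overline{\mathbf W}$. We show that $\dot{\mathbf W}\in\operatorname{ran}L$.

Put $\mu_m=2^{m-1/2}$, and let $I_1$ be a set of $\ell$ markers. The input $\mathbf x[I_1,\emptyset]$ gives

$$\sum_m\mu_m^\ell\big(\dot v_m+\lambda\dot{\mathbf w}_m(I_1)\big)=\dot b.\tag{A.6}$$

Average (A.6) over all $I_1$ of size $\ell$. The $2M+1$ sequences $1,\mu_m^\ell,\ell\mu_m^\ell$ are linearly independent on $0\le\ell\le2M$. Hence $\dot b=\dot v_m=0$, and each $\dot{\mathbf w}_m$ has mean zero on the markers. Now exchange one marker of $I_1$ for one outside it in (A.6), for $\ell=1,\dots,M$. The Vandermonde matrix $(\mu_m^\ell)$ is invertible, so $\dot{\mathbf w}_m$ is constant on the markers. It therefore vanishes on them.

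The same Vandermonde argument separates the units in each remaining step. The inputs $\mathbf x[I_1,\{n\}]$, with $n$ a further marker, give $\dot w_{m,1}=0$, since $\sin\pi(m-\frac12)\ne0$. Let $I_0$ be a single phase node, or a set of working nodes whose labels sum to zero. The inputs $\mathbf x[I_0\cup I_1,\emptyset]$ give $\dot{\mathbf w}_m(I_0)=0$.

Taking one or two working nodes in $I_0$ shows that the value of $\dot{\mathbf w}_m$ at a working node is an odd function of its label. Taking three shows that this function is additive on $\mathcal K$; repeated labels are allowed by the two copies. It is therefore the restriction of a linear form. For $m\ge2$, the inputs of type 2 show that this form vanishes at every $e_i$. Thus $\dot{\mathbf W}\in\operatorname{ran}L$.

Fix $\gamma>0$ so small that $\nabla^2A(0)$ remains positive definite. The last inequality of (A.3) then holds for small $c_0,r_0,\eta_0$.

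*The iteration.* In the new coordinates, (5) reads

$$y^+=y-\eta\nabla_yE,\qquad u^+=u-\eta\kappa^{-1}\nabla_uE.$$

Differentiating (A.5) gives (a). Since $g_j'$ is affine in $O^j$, it also gives the estimates in (b).

Finally, $\mathcal D$ is convex, and (A.5) bounds $\|\nabla^2E\|$ on $\mathcal D$ by a constant $C$, uniformly for the targets in (b). Take $\eta_0\le1/C$. Taylor's formula gives the inequality in (6). Summing it and using $E\ge0$ gives $\nabla E(\mathbf W^k)\to0$. □

In the next lemma, $u=(z,s,t)\in\mathbb R^{d+2}$, $\Omega=\{s\ge-1\}$ and $\varepsilon=2^{-s}$. The symbol $O(\varepsilon^j)$ denotes $\varepsilon^j$ times a function that is regular for large $s$.

**Lemma 4.** *Suppose that* (B2) *holds. There exist $F\in\mathcal E$ and a change of coordinates $\Psi(u)=u+O(\varepsilon)$, defined for large $s$ and preserving $t$, in which $Y_F$ has the form*

$$\dot z=\lambda\varepsilon^2X(z)+O(\varepsilon^3),\qquad\dot s=\lambda\varepsilon^2+O(\varepsilon^3),\qquad\dot t=\lambda+O(\varepsilon).\tag{A.7}$$

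**Proof.** For each $i$ and each sign, put

$$\alpha=\tfrac12(X_i\pm1)\cos\pi z_i,\qquad\beta=\pm\tfrac1{2\pi}(X_i\pm1)\sin\pi z_i.$$

Then $\alpha\nabla\beta-\beta\nabla\alpha=\pm\frac14(X_i\pm1)^2e_i$. Summing, we obtain trigonometric polynomials $\alpha_l,\beta_l$ such that

$$X=\sum_{l=1}^{2d}(\alpha_l\nabla\beta_l-\beta_l\nabla\alpha_l).\tag{A.8}$$

Let $\omega_l=(2l-1)\pi$. The $4d$ frequencies $\omega_l,2\omega_l$ are distinct. Write $\langle\cdot\rangle$ for the mean over $t\in[0,2]$, and define $F=1+P_1+P_2$, where

$$P_1=\varepsilon\sum_{l=1}^{2d}\Big[\alpha_l(\cos\omega_lt+\cos2\omega_lt)+\frac{2\lambda^2}{3\omega_l}\beta_l(2\sin2\omega_lt-\sin\omega_lt)\Big],$$

$$P_2=\tfrac12\langle P_1^2\rangle+\tfrac12\varepsilon^2.$$

Then $F\in\mathcal E$. For the rest of this proof, $\nabla$ acts on $a=(z,s)$.

Along $Y_F$ we have $\dot t=\lambda F-\partial_tF=\lambda+O(\varepsilon)$, and

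$$\frac{da}{dt}=-\frac{\nabla P_1}{\lambda}+\frac{P_1\nabla P_1-\nabla P_2}{\lambda}-\frac{\partial_tP_1\,\nabla P_1}{\lambda^2}+O(\varepsilon^3).$$

Let $Q$ be the antiderivative of $P_1$ in $t$ with mean zero. Then

$$\frac d{dt}\Big(a+\frac{\nabla Q}\lambda\Big)=B+O(\varepsilon^3),$$

where

$$B=\frac{P_1\nabla P_1-\nabla P_2}{\lambda}-\frac{\partial_tP_1\,\nabla P_1+\nabla^2Q\,\nabla P_1}{\lambda^2}.$$

The first term of $B$ has mean $-\nabla(\varepsilon^2)/(2\lambda)=(0,\varepsilon^2)$. In the second term, products of distinct frequencies have mean zero. A mode $\alpha(a)\cos\omega t+\beta(a)\sin\omega t$ of $P_1$ contributes through this term the mean

$$\frac{\omega}{2\lambda^2}(\alpha\nabla\beta-\beta\nabla\alpha)-\frac1{2\omega\lambda^2}(\nabla^2\alpha\,\nabla\beta-\nabla^2\beta\,\nabla\alpha).\tag{A.9}$$

The modes of $P_1$ come in pairs $(\alpha,-\beta,\omega)$ and $(\alpha,2\beta,2\omega)$, where $\omega=\omega_l$, $\alpha=\varepsilon\alpha_l$ and $\beta=2\lambda^2\varepsilon\beta_l/(3\omega_l)$. Within a pair, the Hessian terms in (A.9) cancel. The other terms add up to

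$$\frac{3\omega}{2\lambda^2}(\alpha\nabla\beta-\beta\nabla\alpha)=\varepsilon^2(\alpha_l\nabla\beta_l-\beta_l\nabla\alpha_l),$$

whose $s$-component is zero. By (A.8), $\langle B\rangle=\varepsilon^2(X(z),1)$.

Let $Q_2=O(\varepsilon^2)$ be the antiderivative of $B-\langle B\rangle$ in $t$ with mean zero. Put $\tilde a=a+\lambda^{-1}\nabla Q-Q_2$. Then

$$d\tilde a/dt=\varepsilon^2(X(z),1)+O(\varepsilon^3).$$

Replacing $a$ by $\tilde a$ on the right changes it by $O(\varepsilon^3)$. On a half-space $\{s>s_0\}$ with $s_0$ large, the map $\Psi(a,t)=(\tilde a,t)$ is uniformly $C^1$-close to the identity. It is thus a diffeomorphism onto a set containing $\{s>s_0+1\}$, and its inverse also has the form $u+O(\varepsilon)$. Multiplication by $\dot t$ gives (A.7). □

A *counter machine* with $d-1$ counters and $R\ge2$ states has configurations $\mathbf c\in\mathbb N^{d-1}\times\{0,\dots,R-1\}$ and a transition map $T$. The increment $T\mathbf c-\mathbf c$ depends only on the state and on which counters are zero. Each counter changes by at most one. One state is the halting state, and $T$ fixes the configurations in that state. For each recursively enumerable $S$, some such machine halts from $ne_1$ exactly when $n\in S$ [13].

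Now let $u=(z,z',t)\in\mathbb R^{2d+1}$ and $\Omega=\{z_i\ge-1\text{ for }i<d\}$. Distances and neighborhoods in this space refer to the maximum norm. For an integer $\ell$, let $B(\mathbf c,\ell)$ be the closed cube of radius $\frac18$ about $(\mathbf c,\mathbf c,\ell\tau)$, where $\tau$ is chosen below. If $\mathbf c$ is halting, extend the $t$-range of this box to $[\ell\tau-\frac18,\ell\tau+\frac\tau4]$.

**Lemma 5.** *For each counter machine there exist a positive integer $\tau$ and a regular function $P$ on $\mathbb R^{2d+1}$ such that $e^P$ is a uniform $C^1$-limit on $\Omega$ of functions in $\mathcal E$, and the field $Y_0=\lambda e_{2d+1}-\nabla P$ has the following properties.*

(a) *If $\mathbf c$ is not halting, every orbit from $B(\mathbf c,\ell)$ reaches, at a time in $[1,3\tau]$, a point whose $\frac1{16}$-neighborhood lies in $B(T\mathbf c,\ell+1)$. Until then it stays in the smallest coordinate box containing these two boxes.*

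(b) *If $\mathbf c$ is halting, every orbit from $B(\mathbf c,\ell)$ stays in that box. At time $3\tau$ it is at a point whose $\frac1{16}$-neighborhood lies in the box.*

**Proof.** Choose the following smooth functions.

- A coordinatewise rounding map $\rho$, such that $\rho(z)-z$ has period 1 and $\rho(z)=\mathbf c$ within distance $\frac14$ of each $\mathbf c\in\mathbb Z^d$.
- A map $\widetilde T=\rho+\Gamma$ that equals $T\mathbf c$ within distance $\frac14$ of each configuration $\mathbf c$. Here $\Gamma$ is a finite sum of products of $R$-periodic functions of $z_d$ and cutoff functions of the counters. Each cutoff is constant on $(-\infty,\frac14]$ and on $[\frac34,\infty)$.
- An $R$-periodic function $\chi(z_d)$, equal to 1 within $\frac14$ of the halting state and to 0 within $\frac14$ of the other states.
- A function $\Theta$ on $\mathbb R^d$, of period $8R$ in each variable, with $\Theta(x)=\|x\|^2/2$ when $\max_i|x_i|\le2R$.
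- A $\tau$-periodic function $\alpha$ with values in $[0,1]$, supported modulo $\tau$ in $[1,\frac\tau2-1]$, equal to 1 on $[\frac\tau8,\frac{3\tau}8]$, and with $|\alpha'|\le20/\tau$.
- A $\tau$-periodic function $\beta$, supported modulo $\tau$ in $[\frac\tau4-1,\frac\tau4+1]$, with $\beta'=2$ on $[\frac\tau4-\frac12,\frac\tau4+\frac12]$.

Define

$$\begin{aligned}P={}&\alpha(t)\big[\Theta(z-\rho(z))+\Theta(z'-\widetilde T(z))\big]\\&+\alpha(t-\tfrac\tau2)\big[\Theta(z'-\rho(z'))+\Theta(z-\rho(z'))\big]+\chi(z_d)\beta(t).\end{aligned}$$

Take $\tau\ge32$ so large that $2Re^{-\tau/4}\le\frac1{16}$ and the first two terms contribute at most $\frac1{10}$ to $|\partial_tP|$. Then $\frac12\le\dot t\le1$ wherever $\chi\beta'=0$.

On $\Omega$, each cutoff is a smooth function of $2^{-z_i}\in[0,2]$. Thus $e^P$ is obtained from a smooth function on the product of a torus with integer periods and a cube, by substituting $u$ and $(2^{-z_i})_{i<d}$. Approximate that function in $C^1$ by sums of products of trigonometric polynomials and ordinary polynomials. The chain rule gives the required approximation in $\mathcal E$.

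By periodicity we may take $\ell=0$. Let $\mathbf c$ be nonhalting. While $t\le\tau/2$, the equations are

$$\dot z=-\alpha(t)(z-\mathbf c),\qquad\dot z'=-\alpha(t)(z'-T\mathbf c).$$

Indeed, these equations keep $z$ within $\frac18$ of $\mathbf c$, where $\rho$ and $\widetilde T$ are constant and $\chi=0$. They also keep $z'$ within $2R$ of $T\mathbf c$. When $t=\tau/2$, the distance from $z'$ to $T\mathbf c$ is at most $2Re^{-\tau/4}\le\frac1{16}$.

For $\tau/2\le t\le\tau$ we have $\beta=0$, and in the same way

$$\dot z=-\alpha(t-\tfrac\tau2)(z-T\mathbf c),\qquad\dot z'=-\alpha(t-\tfrac\tau2)(z'-T\mathbf c).$$

When $t=\tau$, both copies are within $\frac1{16}$ of $T\mathbf c$. This proves (a).

If $\mathbf c$ is halting, both copies are attracted to $\mathbf c$ at rate $\alpha(t)$ throughout $B(\mathbf c,0)$. In that box, $\dot t\ge\frac12$ for $t\le\frac\tau4-1$, and $\dot t\le-1$ for $t\ge\frac\tau4-\frac12$. Hence the box is forward invariant. From time $\tau$ on, $t$ lies in $[\frac\tau4-1,\frac\tau4-\frac12]$, where $\alpha=1$. This proves (b). □

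**Proof of Theorem 1.** Multiplying $X$ by a positive constant only changes $c$. We may therefore assume that $\|X\|,\|DX\|\le\frac1{100}$ everywhere. Apply Lemma 3 to the function $F$ of Lemma 4. From now on, $(z,s,t)$ denotes the coordinates $\Psi(u)$, and $\varepsilon=2^{-s}$. Their values along the BP sequence carry a subscript $k$.

For a large constant $s_*$, put

$$\mathcal R=\{s>s_*,\ t>4s,\ \|y\|<\varepsilon^3\}\subset\mathcal D,\qquad U=\mathcal R\cap\{s<s_*+1\}.$$

The constants $C$ below do not depend on $s_*$ or on $\eta\le\eta_0$.

*Step 1: one iteration.* At a point of $\mathcal R$, measure a tangent vector by

$$|\dot{\mathbf W}|_*=\max\{\varepsilon^{-3}\|\dot y\|,\|\dot z\|,|\dot s|,|\dot t|\}.$$

Write $\psi=O_*(\varrho)$ if $\|\psi\|\le C\varrho$ and $\|D\psi\,\dot{\mathbf W}\|\le C\varrho|\dot{\mathbf W}|_*$ on $\mathcal R$. Such estimates can be multiplied, and regular functions are $O_*(1)$.

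We have $y=O_*(\varepsilon^3)$ and $2^{-t}=O_*(\varepsilon^4)$. Hence (A.3) gives $\widehat Y-Y_F=O_*(\varepsilon^3)$. Also,

$$\Psi(u^+)=\Psi(u)+hD\Psi(u)\widehat Y+O_*(h^2).$$

Put $\Delta=\lambda h\varepsilon^2$. From (A.2) and (A.7),

$$\begin{aligned}y^+&=y-\eta\nabla A(y)+O_*(\eta\varepsilon^4),&t^+&=t+\lambda h+O_*(h\varepsilon),\\z^+&=z+\Delta X(z)+O_*(\Delta\varepsilon),&s^+&=s+\Delta+O_*(\Delta\varepsilon).\end{aligned}\tag{A.10}$$

For large $s_*$, we obtain $0<4(s^+-s)<t^+-t$ and

$$\|y^+\|\le(1-c_0\eta)\varepsilon^3+C\eta\varepsilon^4<(\varepsilon^+)^3.\tag{A.11}$$

The last inequality uses $s^+-s\le C\eta\varepsilon^6$. Thus $\mathcal R$ is forward invariant, and (6) follows from Lemma 3(b).

*Step 2: the time scales.* Since $t^+-t\ge\lambda h/2$ and $h$ is a constant multiple of $2^{-t}$, we have $t_k\to\infty$. If $s_k$ were bounded, its increments would be at least a constant times those of $t_k$, which is impossible. So $s_k\to\infty$ and $y_k\to0$. Now (A.10) gives

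$$2^{t_{k+1}}-2^{t_k}\to\frac{\lambda^2\gamma\eta}{\kappa},\qquad\frac{4^{s_{k+1}}-4^{s_k}}{t_{k+1}-t_k}\to2\lambda.$$

By the Stolz–Cesàro theorem,

$$t_k=\frac{\ln k}\lambda+O(1),\qquad s_k=\frac{\ln\ln k}{2\lambda}+\frac12+o(1).\tag{A.12}$$

Also $\|z_k-z_0\|\le Cs_k$. Hence $\|\mathbf W^k\|/\ln k\to\sqrt\kappa/\lambda$, which is (ii). The rest of (i) follows from (A.4). Statement (iv) follows from (3), the definition of $\overline{\mathbf W}$, and $y_k\to0$.

*Step 3: growth of tangent vectors.* Let $|\dot{\mathbf W}|_*\le1$. We have

$$Dh\,\dot{\mathbf W}=-\lambda h\dot t,\qquad D\Delta\,\dot{\mathbf W}=-\lambda\Delta(\dot t+2\dot s).$$

Differentiate (A.10). As in (A.11), $\|\dot y^+\|\le(\varepsilon^+)^3$. For large $s_*$, the other components satisfy

$$\begin{aligned}|\dot t^+|&\le1-\lambda^2h+Ch\varepsilon\le1,\\|\dot s^+|&\le(1-2\lambda\Delta)+\lambda\Delta+C\Delta\varepsilon\le1,\\\|\dot z^+\|&\le1+\Delta\Big(\frac{1+3\lambda}{100}+C\varepsilon\Big)\le e^{(s^+-s)/20}.\end{aligned}$$

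By iteration,

$$|\dot{\mathbf W}^k|_*\le e^{(s_k-s_*)/20}\,|\dot{\mathbf W}^0|_*.\tag{A.13}$$

*Step 4: the limiting orbit.* Let $H(z,s)=\Phi_{s_*-s}(z)$. Its derivative in the direction $(X(z),1)$ is zero. Since $\|DX\|\le\frac1{100}$, the variational equations bound its derivatives of orders one to three by $Ce^{(s-s_*)/20}$. Taylor's formula and (A.10) therefore give

$$H(z^+,s^+)-H(z,s)=O_*\big(\Delta\varepsilon\,e^{(s-s_*)/20}\big).$$

Regard $H_k=H(z_k,s_k)$ as a function of $\mathbf W^0\in U$. For $|\dot{\mathbf W}^0|_*\le1$, (A.13) yields

$$\|H_{k+1}-H_k\|+\|D(H_{k+1}-H_k)\dot{\mathbf W}^0\|\le C(s_{k+1}-s_k)\,2^{-s_k}e^{(s_k-s_*)/10}.$$

The increments of $s_k$ are at most 1, and $\frac1{10}<\ln2$. Comparison with an integral gives

$$\sum_{j\ge k}\Big(\|H_{j+1}-H_j\|+\|D(H_{j+1}-H_j)\dot{\mathbf W}^0\|\Big)\le C\,2^{-s_k}e^{(s_k-s_*)/10}.\tag{A.14}$$

The functions $s_k$ are continuous and increase to infinity, so they do so locally uniformly on $U$. Hence $H_k$ converges locally in $C^1$ to a map $H_\infty$.

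Fix the initial values of $y,s,t$, and let the initial $z$ range over $\mathbb R^d$. By (A.14) with $k=0$,

$$\|D_zH_\infty-\mathrm{Id}\|\le e^{1/100}-1+C2^{-s_*}\le\tfrac12$$

for large $s_*$. So $H_\infty$ maps each such slice diffeomorphically onto $\mathbb R^d$. In particular, it is a surjective submersion.

Finally, $z_k=\Phi_{s_k-s_*}(H_k)$. By (A.14),

$$\|z_k-\Phi_{s_k-s_*}(H_\infty)\|\le C\,2^{-s_k}e^{(s_k-s_*)(1/10+1/100)}\to0.$$

The actual exponents $z^k$ differ from $z_k$ by $O(2^{-s_k})$. Since $X$ is bounded, (A.12) gives (iii) with $c=1/(2\lambda)$ and $\xi=\Phi_{1/2-s_*}\circ H_\infty$. □

**Proof of Theorem 2.** Fix a counter machine, and take $P,\tau,Y_0$ from Lemma 5. The field $Y_0$ is bounded and Lipschitz. By Gronwall's inequality, there is $\delta\in(0,1)$ with the following property. Any sequence

$$u_{k+1}=u_k+h_k'\big(Y_0(u_k)+\zeta_k\big),\qquad0<h_k'\le\delta,\quad\|\zeta_k\|\le\delta,\tag{A.15}$$

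stays within $\frac1{32}$ of the $Y_0$-orbit of its starting point, evaluated at the elapsed time $\sum_{j<k}h_j'$, as long as that time is at most $4\tau$. We may also assume that an orbit moves by at most $\frac1{32}$ in time $\delta$.

Since $Y_{e^P}=e^PY_0$ and $P$ is bounded, we can choose $F\in\mathcal E$ with $\|e^{-P}Y_F-Y_0\|\le\delta/2$ on $\Omega$. Apply Lemma 3 to $F$, and let $\mathcal O$ be the open ball of radius $\vartheta$ about its target vector. For targets in $\mathcal O$ and points of $\mathcal D$ with $\|y\|\le r$, the update of $u$ has the form (A.15) with $h'=he^P$, and

$$\|\zeta\|\le\frac\delta2+C(r+2^{-t}+\vartheta),\qquad\|y^+\|\le(1-c_0\eta)r+C\eta(2^{-t}+\vartheta).$$

First choose $r\le\min\{r_0,\frac18\}$ small. Then choose $\vartheta$ small and a positive integer $\ell_0$ large. This ensures that $\|\zeta\|\le\delta$, $h'\le\delta$ and $\|y^+\|\le r$ whenever

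$$\|y\|\le r,\qquad u\in\Omega,\qquad t\ge\ell_0\tau-1.\tag{A.16}$$

Suppose that an iterate has $\|y\|\le r$ and $u\in B(\mathbf c,\ell)$, with $\ell\ge\ell_0$. The orbit segments of Lemma 5 keep the counters at least $-\frac18$ and $t\ge\ell\tau-\frac18$. By induction, (A.16) persists while the iterates follow such a segment. The steps $h_k'$ are bounded below while $t_k$ is bounded, so each segment is completed in finitely many iterations.

If $\mathbf c$ is nonhalting, the sequence therefore reaches $B(T\mathbf c,\ell+1)$. If $\mathbf c$ is halting, it returns to $B(\mathbf c,\ell)$ infinitely often and stays within $\frac1{32}$ of this box. In either case the argument can be repeated, so the whole sequence stays in $\mathcal D$ and satisfies (6).

(i) Use a machine that halts from $ne_1$ exactly when $n\in S$, and put

$$\mathbf W_*=\overline{\mathbf W}+L(0,0,\ell_0\tau),\qquad\mathbf V=L(e_1,e_1,0).$$

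If $\|\mathbf W^0-\mathbf W_*-n\mathbf V\|<r$, then $\|y_0\|\le r$ and $u_0\in B(ne_1,\ell_0)$. For $n\notin S$ we get $t_k\to\infty$, and so $\|\mathbf W^k\|\to\infty$. For $n\in S$ the weights are bounded, and they converge by the alternative stated in Section 3.

(ii) Use a two-counter machine that repeats the following round forever. It transfers the first counter to the second, and then transfers it back, adding two for each unit removed. Start as in (i) with $n=1$. Again $\|\mathbf W^k\|\to\infty$.

After round $j$, the first counter is $2^j$ and the machine has made $O(2^j)$ steps. At the corresponding iterate, $w^k_{1,2}=2^j+O(1)$ and $\|\mathbf W^k\|=O(2^j)$. In the middle of each round the first counter is zero, and then $w^k_{1,2}=O(1)$. Thus $w^k_{1,2}/\|\mathbf W^k\|$ has a positive upper limit and a subsequence tending to zero. The direction of $\mathbf W^k$ does not converge. □

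## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[2] G.P. Andrade, R. Frongillo, G. Piliouras, Learning in matrix games can be arbitrarily complex, in: Proceedings of the 34th Conference on Learning Theory, 2021.

[3] M. Benaïm, M.W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, J. Dynam. Differential Equations 8 (1996) 141–176.

[4] M.S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, Theoret. Comput. Sci. 138 (1995) 67–100.

[5] R. Cardona, E. Miranda, D. Peralta-Salas, Computability and Beltrami fields in Euclidean space, J. Math. Pures Appl. 169 (2023) 50–81.

[6] T. Do, A. Jentzen, B. Kuckuck, On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211, 2026.

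[7] R. Durbin, D. Rumelhart, Product units: a computationally powerful and biologically plausible extension to backpropagation networks, Neural Comput. 1 (1989) 133–142.

[8] D.S. Graça, M.L. Campagnolo, J. Buescu, Computability with polynomial differential equations, Adv. Appl. Math. 40 (2008) 330–349.

[9] Z. Ji, M. Telgarsky, Directional convergence and alignment in deep learning, Adv. Neural Inform. Process. Syst. 33 (2020).

[10] L. Kong, M. Tao, Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function, Adv. Neural Inform. Process. Syst. 33 (2020).

[11] L.R. Leerink, C.L. Giles, B.G. Horne, M.A. Jabri, Learning with product units, Adv. Neural Inform. Process. Syst. 7 (1995) 537.

[12] W. Liu, An approximation algorithm for nonholonomic systems, SIAM J. Control Optim. 35 (1997) 1328–1365.

[13] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967.

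[14] J.A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, second ed., Springer, New York, 2007.

[15] D. Soudry, E. Hoffer, M.S. Nacson, S. Gunasekar, N. Srebro, The implicit bias of gradient descent on separable data, J. Mach. Learn. Res. 19 (70) (2018) 1–57.

[16] T. Tao, On the universality of potential well dynamics, Dyn. Partial Differ. Equ. 14 (2017) 219–238.

[17] W. Tucker, A rigorous ODE solver and Smale's 14th problem, Found. Comput. Math. 2 (2002) 53–117.

[18] C. Zhang, W. Wu, X.H. Chen, Y. Xiong, Convergence of BP algorithm for product unit neural networks with exponential weights, Neurocomputing (2008), doi:10.1016/j.neucom.2007.12.004.
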